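# Exact Minimax Asymptotics for Dynamic Pricing in the Linear Valuation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotics of the regret that can be guaranteed with high probability in the linear valuation model, when the parameter is unknown and the noise distribution is arbitrary. For valuations in $[0,1]$, the smallest regret that a policy can guarantee over $T$ rounds with probability $1-\delta$ is
$$(c_\star+o(1))\,T^{2/3}\log^{1/3}(1/\delta),\qquad c_\star\approx0.6146,$$
whenever $\delta\to0$ and $\log(1/\delta)=o(T)$. Earlier upper and lower bounds agreed only in the exponent of $T$. The leading term depends neither on the dimension nor on the context distribution. We identify a least favourable valuation law, and the design density that every optimal policy must follow under it. The upper bound uses only the monotonicity of demand, through a kernel that smooths the ranks of candidate prices. The same constant governs worst-case valuation sequences, and also the minimax expected regret against a large class of pricing policies.

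## 1 Introduction

A seller who does not know demand has to learn it from the prices she posts, and each experiment may cost her revenue. In contextual pricing she also sees features $x_t\in\mathbb R^d$ of each sale. A standard description of this problem is the linear valuation model
$$v_t=\theta_0^\top x_t+z_t,\tag{1}$$
where $\theta_0$ and the distribution of the i.i.d. noise $z_t$ are unknown. The seller posts a price $p_t$ and learns only whether $v_t\ge p_t$.

Bracale et al. (2025) proposed building a policy on the one property that every demand curve has, monotonicity. Under Hölder continuity, their antitonic regression policy has a regret bound with exponent $3/4$ or larger. They asked for lower bounds under their assumptions. They also asked how much an optimal sequential design of the prices would gain over the uniform design.

The optimal exponent is now known to be $2/3$ (Xu and Wang, 2026). An exponent does not identify a design, however, and it does not say how much information monotonicity carries. Both questions call for the exact value of the problem. We find that value for high-probability guarantees.

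Let
$$\varphi(R,p)=R^2(1-R/p)_+,\qquad V(R)=\int_0^1\varphi(R,p)\,dp=R^2(1-R+R\log R).$$
The function $V$ is maximized on $[0,1]$ at $R_\star\approx0.4664$, the only root in $(0,1)$ of $2-2R+3R\log R=0$. Put
$$V_\star=V(R_\star),\qquad c_\star=(6V_\star)^{1/3}=\{2R_\star^2(1-R_\star)\}^{1/3}.$$

**Contribution.**

1. In model (1) with arbitrary noise, the minimax $(1-\delta)$-quantile of the regret is asymptotic to $c_\star T^{2/3}\log^{1/3}(1/\delta)$ (Theorems 4.5 and 4.7). To first order, contexts and the unknown $\theta_0$ cost nothing. Hölder continuity with a large constant saves an arbitrarily small fraction of the regret.

2. The optimal design is unique in the limit. Under the least favourable law, every asymptotically minimax policy spreads its prices with density proportional to $1-R_\star/p$ on $[R_\star,1]$ (Corollary 4.8). No policy attains even the right order for all $\delta$ at once (Proposition 4.9).

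3. The same asymptotics hold for the worst-case valuation sequences of Kleinberg and Leighton (2003). Against $N$ arbitrary pricing policies, the minimax *expected* regret is asymptotic to $c_\star T^{2/3}\log^{1/3}N$ when $\log T\ll\log N\ll T$ (Theorem 5.1).

### 1.1 Related Works

Kleinberg and Leighton (2003) found the exponent $2/3$ without contexts. For model (1), Fan et al. (2024), Luo et al. (2022), Xu and Wang (2022) and Bracale et al. (2025) used kernel, confidence bound, discretization and shape-constrained methods, respectively. Tullii et al. (2024) reached the exponent $2/3$ for Lipschitz noise and adversarial contexts. Xu and Wang (2026) reached it for arbitrary noise and i.i.d. contexts, which is our setting. Smoother noise allows smaller exponents (Fan et al., 2026; Gong et al., 2026). Table 1 compares the bounds. We know of no earlier exact asymptotics for the three problems above.

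**Table 1.** Regret bounds without higher-order smoothness.

| Work | Noise | Upper bound | Lower bound |
|---|---|---|---|
| Kleinberg and Leighton (2003), no contexts | arbitrary | $O(T^{2/3}\log^{1/3}T)$ | $\Omega(T^{2/3})$ |
| Tullii et al. (2024) | Lipschitz | $\widetilde O((dT)^{2/3})$ | |
| Bracale et al. (2025) | Hölder | at best $\widetilde O(d^{1/3}T^{3/4})$ | |
| Xu and Wang (2026) | arbitrary | $\widetilde O(\mathrm{poly}(d)\,T^{2/3})$ | $\Omega(T^{2/3})$ |
| This work, $(1-\delta)$-quantile | arbitrary | $(c_\star+o(1))T^{2/3}\log^{1/3}(1/\delta)$ | the same |

Our criterion is a minimax quantile in the sense of Ma et al. (2024). Gerchinovitz and Lattimore (2016) proved order-optimal lower bounds of this kind for finitely many arms, including a cost for not knowing $\delta$. Exact constants in nonparametric regression go back to Pinsker. The closest results are those of Korostelev (1993, 1996), and of Dümbgen (2003), where a one-sided triangular kernel is optimal for monotone curves.

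Our policy borrows several tools:

- least squares with uniform prices (Fan et al., 2024), and marked-down grids of residual prices (Xu and Wang, 2022, 2026);
- importance weighting with a variance bonus (Auer et al., 2002), and the polynomial weights of Audibert and Bubeck (2009);
- smoothing of continuous actions (Krishnamurthy et al., 2020), and smoothing over ranks in regression (Stute, 1984);
- choosing the exploration by a convex program (Lattimore and Szepesvári, 2020; Foster et al., 2022).

The new ingredients are the sharp one-round inequality of Theorem 4.3 and a reduction of model (1) to it that loses nothing to first order.

### 1.2 Notation

We write $L=\log(1/\delta)$, and take limits along any sequence of pairs $(T,\delta)$ with $L\to\infty$ and $L/T\to0$. Set
$$\Delta=(6V_\star L/T)^{1/3},\qquad \gamma=\Delta^2/(2V_\star).$$
The target value is then $T\Delta=c_\star T^{2/3}L^{1/3}$, and
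$$\Delta\to0,\qquad L/\gamma=T\Delta/3,\qquad L+\sqrt{TL}+\sqrt{T/\Delta}=o(T\Delta).\tag{2}$$

We fix an accuracy $\varepsilon\le1/4$ with $1/\varepsilon$ an integer. The letter $C$ denotes absolute constants. The letter $K$ denotes constants that may depend on $\varepsilon$, $d$ and the constants in Assumption 2.1. An event is *negligible* if its probability is at most $Ke^{-2L}$, which is $o(\delta)$. Inequalities are asserted for all sufficiently late terms of the sequence, uniformly over instances.

## 2 Problem Setting

**Assumption 2.1 (Contexts).** The $x_t$ are i.i.d. with first coordinate $1$, and satisfy $\|x_t\|_2\le C_{\mathcal X}$ and $\mathbb E x_tx_t^\top\succeq c_{\min}I_d$. The constants $d$, $C_{\mathcal X}$ and $c_{\min}>0$ are fixed and known.

**Assumption 2.2 (Noise).** The $z_t$ are i.i.d., have mean zero and are independent of the contexts. Moreover, $v_t\in[0,1]$ almost surely.

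The survival function $S_0(w)=\mathbb P(z_t\ge w)$ is otherwise arbitrary and may have jumps.

> **Box 1: Pricing protocol.** For $t=1,\dots,T$:
>
> 1. The seller sees $x_t$ and posts $p_t\in[0,1]$, possibly at random.
> 2. She sees $y_t=\mathbf 1\{v_t\ge p_t\}$ and earns $p_ty_t$.

Let $r_t(p)=pS_0(p-\theta_0^\top x_t)$ and $r_t^*=\max_{p\in[0,1]}r_t(p)$. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\{r_t^*-r_t(p_t)\}.$$
Let $\mathcal R(T,\delta)$ be the infimum of all $U$ for which some policy has $\mathbb P(\mathrm{Reg}>U)\le\delta$ on every instance satisfying the two assumptions. Our main result, obtained from Theorems 4.5 and 4.7, is
$$\boxed{\ \mathcal R(T,\delta)=(c_\star+o(1))\,T^{2/3}\log^{1/3}(1/\delta).\ }$$

## 3 Proposed Algorithm

The policy has three parts. A pilot phase reduces the model to $O(1/\Delta)$ pricing rules. Cheap optimistic estimates handle the rules that are optimal only for a small share of the contexts, because their errors average out. A randomized step, which we call *rank smoothing*, protects against missing a rule that is often optimal.

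The constants $K_1$, $\rho\in(0,1)$ and $M\in\mathbb N$ are fixed in the analysis. Put
$$s=\varepsilon\Delta,\quad n_1=\lceil\varepsilon T\Delta\rceil,\quad n_0=\lceil\rho^2T\Delta\rceil,\quad Z=\rho^2T\Delta^2,\quad \beta_n=2\sqrt{L/n_0}\,(n_0/n)^{3/4}.$$

**Estimation of $\theta_0$.** Post uniform prices for $n_1$ rounds, and let $\widehat\theta$ be the least squares fit of $y_t$ on $x_t$. Let $\widehat\Theta$ be a minimal $(s/C_{\mathcal X})$-net of the ball of radius $K_1\Delta$ around $\widehat\theta$. Its size is bounded by a constant $K$.

A *rule* is a pair $e=(\vartheta,w)$ with $\vartheta\in\widehat\Theta$ and $w\in s\mathbb Z\cap[-2,1]$. It is *available* at $x$ if $\vartheta^\top x+w-s\in[0,1]$. Its quote $p_e(x)$ is this number if it is available, and $0$ otherwise. The set $\mathcal E$ of rules has size $N$, with $1/s\le N\le K/\Delta$.

In every later round, draw an independent $\upsilon_t\sim\mathrm{unif}(0,1)$. Call $\vartheta^\top x_t+s\upsilon_t$ the *index* of $\vartheta$. Spend another $n_1$ rounds, at any prices, observing these indices. For each $\vartheta$, cut the line into $M$ intervals at the empirical $j/M$-quantiles of its index. The *cell* of a round records the interval containing each index. There are at most $M^{|\widehat\Theta|}$ cells.

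**Estimation of $S_0$.** Each rule keeps an estimate $\widehat S_e$ of its purchase probability, initially $1$. In round $t$ let
$$b_t=\max\{p_e(x_t)\widehat S_e:\ e\text{ is available}\}.$$
The *outside option* is to post the quote of a maximizing rule. Only such rounds count as *plays* of that rule. If no rule is available, set $b_t=0$ and post $0$. The estimates are updated as follows.

- After play number $n\le n_0$, set $\widehat S_e=\min\{1,\bar y_{e,n}+\beta_n\}$, where $\bar y_{e,n}$ is the mean outcome of these plays.
- After each later play, add $p_t(\widehat S_e-y_t)$ to an account $A_e$, initially $0$. If $A_e\ge Z$, make a *step*: reset $A_e$ to $0$ and replace $\widehat S_e$ by $(\widehat S_e-s)_+$.

**Rank smoothing.** This step takes experts $e\in\mathcal E$ with quotes $p_e\in[0,1]$ and weights $\omega_e>0$. It also takes an outside option with weight $\omega_0\ge0$ and nominal value $b\in[0,1]$. The weights sum to one.

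Let $l_m=m\varepsilon$. For $m=0,\dots,1/\varepsilon$, *band* $m$ consists of the experts quoting in $[l_m,l_{m+1})$, and $W_m$ is their total weight. Sort them by increasing quote, and give them consecutive subintervals $J_e$ of $(0,W_m]$ of lengths $\omega_e$. Define the non-decreasing function $Q_m$ by $Q_m=p_e$ on $J_e$ and $Q_m=l_m$ on $(-\infty,0]$.

The step uses parameters $(h,a,\tau)$ in the compact convex set
$$\varepsilon\Delta/V_\star\le h_m\le2\Delta/V_\star,\qquad 0\le a_m\le1,\qquad \tau_{mj}\ge0,\qquad \textstyle\sum_j\tau_{mj}\le\varepsilon .$$
They are chosen to minimize $\max_{v\in[0,1]}\Psi(h,a,\tau;v)$, where $Y_m=\mathbf 1\{v\ge l_m\}$ and
$$\begin{aligned}\Psi=\sum_m\Big\{&\frac{\varepsilon h_m}{3}Y_m+(1+6\varepsilon)\frac{2\gamma W_m}{3h_m}\,l_{m+1}^2\big[(Y_m-a_m)^2+Y_m-Y_{m+1}\big]\\&-W_m\sum_j\tau_{mj}(l_jY_j-l_{m+1}Y_m)\Big\}.\end{aligned}\tag{3}$$

Let $k_m(\eta)=\frac2{h_m}(1-\eta/h_m)\mathbf 1\{0\le\eta\le h_m\}$. For $e$ in band $m$, put
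$$f_e(\xi)=\frac1{\omega_e}\int_{J_e}k_m(\xi_0-\xi)\,d\xi_0 .$$
This is the density of a uniform point of $J_e$ minus a markdown drawn from $k_m$. Finally, let $E_m=[-h_m,W_m]\setminus[0,W_m-h_m]$, so that $|E_m|\le2h_m$, and let $\chi=\varepsilon^2\sum_m|E_m|$.

> **Box 2: One round of rank smoothing.**
>
> 1. With probability $\varepsilon^2|E_m|$ for each $m$, select band $m$, draw $\xi$ uniformly from $E_m$, and post $Q_m(\xi)$.
> 2. With the remaining probability $1-\chi$, draw $e\sim\omega$. If $e=0$, take the outside option. If $e$ is in band $m$, post $l_j$ with probability $\tau_{mj}$; otherwise select band $m$, draw $\xi\sim f_e$, and post $Q_m(\xi)$.
> 3. Observe the outcome $y$. Let $\pi_m(\xi)$ be the joint density of selecting band $m$ and drawing $\xi$. For $e$ in band $m$, set $\Lambda_e=f_e(\xi)/\pi_m(\xi)$ if band $m$ was selected, and $\Lambda_e=0$ otherwise.
> 4. Return $g_0=b$ and, for $e$ in band $m$,
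> $$X_e=p_e\{a_m+\Lambda_e(y-a_m)\},\qquad g_e=X_e+\tfrac{1+\varepsilon}2\gamma X_e^2 .$$

The *nominal payoff* $\Pi$ of the round is $b$ if the outside option is taken, and the revenue earned otherwise.

> **Algorithm 1.** Run the $2n_1$ pilot rounds. In each later round:
>
> 1. Compute the cell, the quotes $p_e(x_t)$ and the value $b_t$.
> 2. For $e\in\mathcal E\cup\{0\}$, let $\Sigma_e$ be the sum of the past scores $g_e$ in this cell. Set
> $$\omega_e=(\nu-\Sigma_e/\sqrt T)^{-2},\tag{4}$$
> where $\nu>\max_e\Sigma_e/\sqrt T$ makes the weights sum to one.
> 3. Run Box 2. If the outside option is taken, update the rule that was played.

### 3.1 Complexity

A round requires sorting $N=O(T^{1/3})$ quotes, finding one scalar root, and solving a convex program whose size depends only on $\varepsilon$. The constants are large, and the net $\widehat\Theta$ alone is exponential in $d$. The algorithm serves to identify the minimax value, and we make no claim about moderate horizons.

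## 4 Regret Analysis

We treat the three parts in turn and then prove the upper and lower bounds. Proofs not given here are in the Appendix.

### 4.1 Estimation of $\theta_0$

**Lemma 4.1.** There is $K_1$ such that, for each fixed $M$, the following hold outside a negligible event.

(a) For all $\|x\|_2\le C_{\mathcal X}$, every $\vartheta\in\widehat\Theta$ has $|(\vartheta-\theta_0)^\top x|\le2K_1C_{\mathcal X}\Delta$. Some $\vartheta_0\in\widehat\Theta$ has $|(\vartheta_0-\theta_0)^\top x|\le s$ for all such $x$.

(b) Each of the $M$ intervals of $\vartheta_0$ contains its index in at most $3T/M$ rounds after the pilot.

Until the end of Section 4.4 we condition on the pilot and on all $x_t,\upsilon_t$, and assume (a) and (b).

For $u\in\mathbb R$, let $w(u)$ be the smallest maximizer of $(u+w)S_0(w)$ over $s\mathbb Z\cap[-2,1]$. Let $\tilde u_t$ be the index of $\vartheta_0$, put $w_t=w(\tilde u_t)$, and call $e_t=(\vartheta_0,w_t)$ the *designated rule*. Then
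$$r_t(p_{e_t}(x_t))\ge p_{e_t}(x_t)S_0(w_t)\ge r_t^*-4s.\tag{5}$$

Indeed, rounding an optimal residual price down to the grid gives $(\tilde u_t+w_t)S_0(w_t)\ge r_t^*-2s$. The number $\vartheta_0^\top x_t+w_t-s$ lies between $\tilde u_t+w_t-2s$ and $\theta_0^\top x_t+w_t$, which proves (5) when $e_t$ is available. If it is not available, then either this number is negative or $S_0(w_t)=0$. In both cases $r_t^*\le4s$, so (5) holds for the quote $0$.

### 4.2 Estimation of $S_0$

Call an interval of $\vartheta_0$ *pure* if $w(\cdot)$ is constant on it, and *mixed* otherwise. Rounds and cells inherit these names. Each level set of $w(\cdot)$ is an intersection of half-lines, hence an interval, and so meets at most two mixed intervals. Therefore
$$\text{each rule is designated in at most }6T/M\text{ mixed rounds.}\tag{6}$$

**Lemma 4.2.** The constants $\rho$ and $M$ can be chosen so that, outside a negligible event,
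$$\sum_{t:\ \text{outside option taken}}(b_t-p_ty_t)\le\varepsilon T\Delta,\qquad \sum_{t\ \text{mixed}}(r_t^*-b_t)\le8\varepsilon T\Delta .$$

The first inequality lets us treat $b_t$ as a known reward. The second holds however rarely the outside option is taken.

### 4.3 Rank smoothing

The next theorem is the source of the constant $c_\star$.

**Theorem 4.3.** Let $\Delta$ be sufficiently small in terms of $\varepsilon$, and let $\gamma=\Delta^2/(2V_\star)$. For every input to Box 2 and every fixed valuation $v\in[0,1]$:

(a) For each $e\in\mathcal E$, $\ \mathbb EX_e\ge p_e\mathbf 1\{v\ge p_e\}$ and $\mathbb E\exp\{\gamma(p_e\mathbf 1\{v\ge p_e\}-g_e)\}\le1$.

(b) $\mathbb E[\langle\omega,g\rangle-\Pi]\le(\tfrac23+C\varepsilon)\Delta$.

(c) $\gamma|X_e|\le\varepsilon/2$, $\ \sum_e\omega_e|g_e|\le6$, and $\sqrt{\omega_e}\,|g_e|\le K\Delta^{-1/2}$.

*Proof.* Let
$$f^{(m)}(\xi)=\sum_{e\in\text{band }m}\omega_ef_e(\xi)=\int_0^{W_m}k_m(\xi_0-\xi)\,d\xi_0 .$$
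This function equals $1$ on $[0,W_m-h_m]$. Since $\chi\le C\varepsilon\Delta\le\varepsilon$, on $[-h_m,W_m]$ we have
$$\pi_m=(1-\chi)\Big(1-\sum_j\tau_{mj}\Big)f^{(m)}+\varepsilon^2\mathbf 1_{E_m}\ge\max\{(1-2\varepsilon)f^{(m)},\varepsilon^2\}.$$
Hence $\mathbb E\Lambda_e=1$, $\Lambda_e\le K/\Delta$ and $\sum_e\omega_e\Lambda_e\le2$. In particular, $\omega_e\Lambda_e^2\le K/\Delta$. As $|X_e|\le1+\Lambda_e$, we get $\gamma|X_e|\le\varepsilon/2$ and $|g_e|\le2+2\Lambda_e$. This proves (c).

When $\Lambda_e>0$, the posted price is at most $p_e$. Monotonicity gives $y\ge\mathbf 1\{v\ge p_e\}$, so
$$\mathbb EX_e=p_e\mathbb E[\Lambda_ey]\ge p_e\mathbf 1\{v\ge p_e\}.$$
For $|x|\le\varepsilon/2$ we have $-\log(1-x)\le x+\frac{1+\varepsilon}2x^2$. Thus $e^{-\gamma g_e}\le1-\gamma X_e$, and taking expectations proves (a).

We prove (b) in three steps.

*Step 1: first moments.* Call the *basic draw* the procedure that always uses item 2 of Box 2, with $\tau=0$. Let $\bar\Pi$ be its expected nominal payoff and $q$ its price. Then $\omega_0b+\sum_e\omega_e\mathbb EX_e-\bar\Pi$ is the mean of $(p_e-q)y\,\mathbf 1\{e\neq0\}$ under the basic draw.

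For a fixed markdown $\eta$, the price reductions telescope:
$$\int_0^{W_m}\{Q_m(\xi_0)-Q_m(\xi_0-\eta)\}\,d\xi_0=\int_{W_m-\eta}^{W_m}Q_m-\int_{-\eta}^0Q_m\le\varepsilon\eta .$$
The kernel $k_m$ has mean $h_m/3$, and $y\le Y_m$ in band $m$. Therefore
$$\omega_0b+\sum_e\omega_e\mathbb EX_e\le\bar\Pi+\sum_m\varepsilon h_mY_m/3 .$$
A price in band $m$ earns at most $l_{m+1}Y_m$, so
$$\mathbb E\Pi\ge\bar\Pi+\sum_{m,j}W_m\tau_{mj}(l_jY_j-l_{m+1}Y_m)-\chi .$$

*Step 2: second moments.* By Jensen's inequality,
$$\sum_{e\in\text{band }m}\omega_ef_e(\xi)^2\le\int_0^{W_m}k_m(\xi_0-\xi)^2\,d\xi_0 .$$
The right side equals $4/(3h_m)$ on $[0,W_m-h_m]$, and is at most $(2/h_m)f^{(m)}(\xi)$ on $E_m$. Consequently
$$\sum_{e\in\text{band }m}\omega_e\mathbb E\Lambda_e^2\le\frac1{1-2\varepsilon}\Big(\frac{4W_m}{3h_m}+4\Big).$$
When band $m$ is selected, $y=Y_m$ unless $Y_m-Y_{m+1}=1$. Hence
$$\mathbb EX_e^2\le3+l_{m+1}^2\big[(Y_m-a_m)^2+Y_m-Y_{m+1}\big]\mathbb E\Lambda_e^2 .$$
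Since $(1+\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$, the two steps give
$$\mathbb E[\langle\omega,g\rangle-\Pi]\le\Psi(h,a,\tau;v)+\chi+C\gamma/\varepsilon\le\Psi(h,a,\tau;v)+C\varepsilon\Delta .$$

*Step 3: the value of the program.* The function $\Psi$ is continuous and jointly convex in $(h,a,\tau)$, and $(Y_m)$ takes finitely many values. By the minimax theorem, it suffices to fix a distribution of $v$ and find parameters with $\mathbb E\Psi\le(\frac23+C\varepsilon)\Delta$.

Write $\bar Y_m=\mathbb EY_m$ and $R=\max_jl_j\bar Y_j$, and take $a_m=\bar Y_m$. Call band $m$ *poor* if $l_{m+1}\bar Y_m\le R-\varepsilon$.

Suppose first that some poor band $m$ has $W_m\ge\varepsilon^3$. Set $\tau_{mj}=\varepsilon$ for one $j$ attaining $R$, set the other entries of $\tau$ to zero, and set all bandwidths to $\Delta/V_\star$. Then $\mathbb E\Psi\le C\Delta-\varepsilon^5<0$.

Otherwise the poor bands have total weight at most $2\varepsilon^2$. Take $\tau=0$, and $h_m=\varepsilon\Delta/V_\star$ on the poor bands. These bands contribute at most $C\varepsilon\Delta$ to $\mathbb E\Psi$. On the other bands take
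$$h_m=(\sigma_m^2+\varepsilon)\Delta/V_\star,\qquad \sigma_m^2=l_{m+1}^2\big[\bar Y_m(1-\bar Y_m)+\bar Y_m-\bar Y_{m+1}\big].$$
This choice is feasible, because the bracket is at most $1$ and $l_{m+1}\le5/4$. The second terms in (3) then sum to at most
$$(1+6\varepsilon)\frac{2\gamma V_\star}{3\Delta}=(1+6\varepsilon)\frac\Delta3 .$$

On these bands $|l_{m+1}\bar Y_m-R|\le\varepsilon$, and
$$\bar Y_m\sigma_m^2\le\varphi(l_{m+1}\bar Y_m,l_{m+1})+2(\bar Y_m-\bar Y_{m+1}).$$
For $p\le2$, the function $\varphi$ is $2$-Lipschitz in each argument. Summing over the bands that are not poor therefore gives
$$\sum_m\varepsilon\bar Y_m\sigma_m^2\le V(R)+C\varepsilon\le V_\star+C\varepsilon .$$
So the first terms in (3) sum to at most $(1+C\varepsilon)\Delta/3$. This proves (b). ∎

**Remark (Why ranks).** If the triangular kernel were applied to prices, the second moment in Step 2 would depend on how irregular the weights are. On the rank scale the weights are uniform by construction. The bias remains controlled because it telescopes.

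### 4.4 Regret Upper Bound

**Proposition 4.4.** Run Box 2 with the weights (4) for at most $T$ rounds, with at most $K$ cells and $K/\Delta$ experts, with or without an outside option. Suppose that each round's cell, quotes, $b_t$ and $v_t$ are determined before that round's draws in Box 2. Fix in advance one comparator for each cell. Let $\Pi_t^\circ$ be its payoff, which is $p_e\mathbf 1\{v_t\ge p_e\}$ for an expert and $b_t$ for the outside option. Then, with probability at least $1-\delta/2-e^{-2L}$,
$$\sum_t(\Pi_t^\circ-\Pi_t)\le(1+C\varepsilon)T\Delta .$$

The bound has three equal parts, due to the markdowns, the variance bonus and the deviation term $L/\gamma$.

**Theorem 4.5.** Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies
$$\mathbb P\big\{\mathrm{Reg}>(1+C\varepsilon)\,c_\star T^{2/3}L^{1/3}\big\}\le\delta,$$
where $C$ is an absolute constant. Hence $\limsup\mathcal R(T,\delta)/(T^{2/3}L^{1/3})\le c_\star$.

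*Proof.* In a pure cell, take the designated rule as comparator. In a mixed cell, take the outside option. Under our conditioning these choices are fixed. For each round after the pilot,
$$r_t^*-r_t(p_t)=(r_t^*-\Pi_t^\circ)+(\Pi_t^\circ-\Pi_t)+(\Pi_t-p_ty_t)+(p_ty_t-r_t(p_t)).$$
We sum the four terms separately.

- Over pure rounds, the first term sums to at most $4Ts+C\sqrt{TL}$, by (5) and Hoeffding's inequality. Over mixed rounds it sums to at most $8\varepsilon T\Delta$, by Lemma 4.2.
- The second sums to at most $(1+C\varepsilon)T\Delta$, by Proposition 4.4.
- The third sums to at most $\varepsilon T\Delta$, by Lemma 4.2.
- The fourth sums to at most $C\sqrt{TL}$, by Azuma's inequality.

The pilot costs at most $2n_1\le3\varepsilon T\Delta$. The total failure probability, including that of Lemma 4.1, is $\delta/2+o(\delta)$. Now apply (2). ∎

### 4.5 Regret Lower Bound

We use valuations that are independent of the contexts. Every law on $[0,1]$ arises in this way, with $\theta_0=(\mathbb Ev,0,\dots,0)$. In this subsection $R=R_\star$.

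Fix a closed interval $I\subset(R,1)$ of positive length. Put $V_I=\int_I\varphi(R,q)\,dq$, and let $\phi_I=\varphi(R,\cdot)/V_I$ on $I$. For small $D>0$ and $p\in[0,1]$, define the demand curves
$$G_0(p)=\min\{1,R/p\},\qquad G_q(p)=\max\Big\{G_0(p),\ \frac{R+D}q\mathbf 1\{p\le q\}\Big\}.$$
They differ only on $B_q=(qR/(R+D),q]$. Under $G_q$ the optimal revenue is $R+D$, and every price outside $B_q$ earns at most $R$ in expectation.

Let $\mathrm{kl}_q(p)$ be the larger of the two Kullback–Leibler divergences between the Bernoulli laws with means $G_0(p)$ and $G_q(p)$. Constants in the lower bounds may depend on $I$.

**Lemma 4.6.** As $D\to0$, we have $\mathrm{kl}_q(p)=O(D^2)$ uniformly in $q\in I$ and $p$. Moreover, uniformly over intervals $A$ of length at most $D^2$,
$$\int_I\phi_I(q)\sup_{p\in A}\mathrm{kl}_q(p)\,dq\le(1+o(1))\frac{D^3}{6V_I}.$$

**Theorem 4.7.** For each $\lambda_0<1$ there is $C_1$ with the following property. For every context distribution and every policy, some instance with $C_1$-Lipschitz $S_0$ has
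$$\mathbb P\{\mathrm{Reg}>\lambda_0c_\star T^{2/3}L^{1/3}\}\ge2\delta .$$
Hence $\liminf\mathcal R(T,\delta)/(T^{2/3}L^{1/3})\ge c_\star$.

A $C_1$-Lipschitz survival function with $C_1\ge1$ is $\alpha$-Hölder with the same constant for every $\alpha\in(0,1]$. The theorem therefore covers the Hölder classes of Bracale et al. (2025) with constant at least $C_1$.

*Proof.* We first om the Lipschitz requirement. Let $D=\lambda\Delta$ for a fixed $\lambda>0$. Write $\mathbb P_0$ and $\mathbb P_q$ for the laws of the history under $G_0$ and $G_q$. Let
$$\mu_T=\frac1T\sum_t\mathbb P_0(p_t\in\cdot)$$
be the mean design, and let $I^+$ be any fixed open interval containing $I$. The chain rule and Lemma 4.6 give
$$\int\phi_I(q)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_q)\,dq\le L\{\lambda^3\mu_T(I^+)V_\star/V_I+o(1)\}.\tag{7}$$

Let $\mathcal A_q$ be the event that at most $\sqrt D\,T$ prices fall in $B_q$. A given price lies in $B_q$ for a set of $q$ of length $O(D)$. By Markov's inequality,
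$$\int\phi_I(q)\mathbb P_0(\mathcal A_q^c)\,dq=O(\sqrt D).$$
Choose $q$ at which $\mathrm{KL}(\mathbb P_0\|\mathbb P_q)+LD^{-1/4}\mathbb P_0(\mathcal A_q^c)$ is at most its $\phi_I$-average. For this $q$, the divergence obeys the bound in (7), and $\mathbb P_0(\mathcal A_q)\to1$.

By the data processing inequality,
$$\mathbb P_0(\mathcal A_q)\log\{1/\mathbb P_q(\mathcal A_q)\}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_q)+\log2 .$$
Each price outside $B_q$ loses at least $D$, so
$$\mathbb P_q\{\mathrm{Reg}\ge(1-\sqrt D)\lambda T\Delta\}\ge\exp\big[-L\{\lambda^3\mu_T(I^+)V_\star/V_I+o(1)\}\big].\tag{8}$$
Take $\lambda\in(\lambda_0,1)$, and take $I$ so large that $\lambda^3V_\star/V_I<1$. The right side of (8) is then at least $2\delta$.

To obtain Lipschitz instances, replace the curves by
$$\widetilde G_0(p)=\min\{G_0(p),C_1(1-p)\},\qquad \widetilde G_q(p)=\max\Big\{\widetilde G_0(p),\frac{R+D}q-C_1(p-q)_+\Big\}.$$
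For large $C_1$, the base curve is unchanged near $I$. The set $B_q$ gains an interval of length $O(D/C_1)$, on which $\mathrm{kl}_q=O(D^2)$. Prices outside the enlarged set still earn at most $R$. The bound of Lemma 4.6 is multiplied by $1+O(1/C_1)$, so the same argument applies once $C_1$ is large enough. ∎

Inequality (8) also identifies the optimal design.

**Corollary 4.8.** Suppose a sequence of policies has $\mathbb P\{\mathrm{Reg}>(1+o(1))c_\star T^{2/3}L^{1/3}\}\le\delta$ uniformly over instances. Then its mean design $\mu_T$ under $G_0$ converges weakly to the density
$$f_\star(p)=\frac{1-R_\star/p}{1-R_\star+R_\star\log R_\star},\qquad R_\star\le p\le1 .$$

*Proof.* For $\lambda>1$, the left side of (8) is at most $\delta$. Thus $\liminf\mu_T(I^+)\ge V_I/(\lambda^3V_\star)$. Let $\lambda\downarrow1$, and let $I$ increase to $I^+\cap(R,1)$. We obtain $\liminf\mu_T(I^+)\ge\int_{I^+}f_\star$ for every open interval, and hence for every open set. The portmanteau theorem completes the proof. ∎

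Algorithm 1 takes $\delta$ as an input. This cannot be avoided.

**Proposition 4.9.** There is an absolute constant $c>0$ with the following property. Let $\delta\le1/16$ and $0<U\le U'\le cT$. If one policy has $\mathbb P(\mathrm{Reg}>U)\le1/2$ and $\mathbb P(\mathrm{Reg}>U')\le\delta$ on every instance, then
$$U\,U'^2\ge c\,T^2L .$$

A policy whose median regret is $O(T^{2/3})$ therefore has a worst-case $(1-\delta)$-quantile of order at least $\min\{T^{2/3}L^{1/2},T\}$.

## 5 Beyond the Linear Valuation Model

Theorem 4.3 holds for each fixed valuation, so it also applies without a stochastic model. In this section $v_1,\dots,v_T\in[0,1]$ is an arbitrary sequence fixed in advance.

**Theorem 5.1.**

(a) If $\delta\to0$ and $\log(1/\delta)=o(T)$, the minimax $(1-\delta)$-quantile of
$$\max_{p\in[0,1]}\sum_tp\mathbf 1\{v_t\ge p\}-\sum_tp_ty_t$$
is $(c_\star+o(1))T^{2/3}\log^{1/3}(1/\delta)$.

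(b) Suppose that in round $t$ the seller first sees prices $q_{1,t},\dots,q_{N,t}\in[0,1]$, fixed in advance and proposed by $N$ experts. If $\log N/\log T\to\infty$ and $\log N=o(T)$, the minimax value of
$$\max_{i\le N}\sum_tq_{i,t}\mathbf 1\{v_t\ge q_{i,t}\}-\mathbb E\sum_tp_ty_t$$
is $(c_\star+o(1))T^{2/3}\log^{1/3}N$.

Part (b) is the pricing counterpart of the value $\sqrt{(T/2)\log N}$ for prediction with expert advice (Cesa-Bianchi et al., 1997).

## 6 Conclusions

When demand is only known to be monotone, the high-probability minimax regret has an explicit leading constant and a unique limiting design at the least favourable law. The constant is the same for the linear valuation model, for worst-case valuations, and for expected regret against many experts.

Our argument for model (1) needs $\delta\to0$, although arbitrarily slowly. It does not give the exact constant for the *expected* regret in that model, which remains open. Other open problems are to treat adversarial contexts and growing dimension, and to find a simple policy that approaches $c_\star$ at realistic horizons.

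## A Missing Proofs

### A.1 Proof of Lemma 4.1

Under uniform prices, $\mathbb E(y_t\mid x_t)=\mathbb E(v_t\mid x_t)=\theta_0^\top x_t$. Also, $n_1/L\to\infty$. Apply Hoeffding's inequality to each entry. Outside a negligible event, the empirical second moment matrix is at least $(c_{\min}/2)I_d$, and each coordinate of $n_1^{-1}\sum_tx_t(y_t-\theta_0^\top x_t)$ is at most $2C_{\mathcal X}\sqrt{L/n_1}$ in absolute value.

Since $L/n_1\le\Delta^2/(6V_\star\varepsilon)$, we obtain $\|\widehat\theta-\theta_0\|_2\le K_1\Delta$ for a suitable $K_1$. This gives (a).

Given the first $n_1$ rounds, the indices of $\vartheta_0$ are i.i.d. with a continuous law. By the Dvoretzky–Kiefer–Wolfowitz inequality, every interval has probability at most $2/M$, except with probability $2e^{-n_1/(8M^2)}$. Hoeffding's inequality then gives (b), except with probability $Me^{-2T/M^2}$. Both exceptional events are negligible. ∎

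### A.2 Proof of Lemma 4.2

In this proof $K$ does not depend on $\rho$ or $M$. Let $K_2=2K_1C_{\mathcal X}+1$. For $e=(\vartheta,w)$, put
$$\overline S_e=S_0(w-K_2\Delta),\qquad \underline S_e=\begin{cases}S_0(w),&\vartheta=\vartheta_0,\\ S_0(w+K_2\Delta),&\text{otherwise.}\end{cases}$$
At each play of $e$, the conditional purchase probability lies in $[\underline S_e,\overline S_e]$. By monotonicity and telescoping,
$$\sum_e(\overline S_e-\underline S_e)\le K.\tag{9}$$

*The first $n_0$ plays.* Center each outcome of $e$ at its conditional mean, and let $\bar m_{e,n}$ be the average of the first $n$ centered outcomes. Put $\zeta_e=\max_n(|\bar m_{e,n}|-\beta_n)_+$, where the maximum is over the plays $n\le n_0$ that occur.

For $m=2^{-i}n_0$ we have $m\beta_m^2=4L2^{i/2}$. By the maximal Azuma–Hoeffding inequality,
$$\mathbb P\{|\bar m_{e,n}|>\beta_n+x\text{ for some }n\in(m/2,m]\}\le2e^{-2L2^{i/2}}e^{-mx^2/2}.$$
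Integrating over $x\ge0$ and summing over $i\ge0$ gives
$$\mathbb E\zeta_e\le Cn_0^{-1/2}e^{-2L}\le se^{-2L},$$
where we used $n_0s^2\to\infty$. By Markov's inequality, outside a negligible event,
$$\sum_e\zeta_e\le Ns,\qquad \sum_t\zeta_{e_t}\le Ts.\tag{10}$$
After play $n\le n_0$, the estimate satisfies
$$\underline S_e-\zeta_e\le\widehat S_e\le\overline S_e+2\beta_n+\zeta_e.\tag{11}$$

*Later plays.* Call a rule *low* if it has been played at least $n_0$ times and $\widehat S_e\le\underline S_e-s$. A low rule stays low. Let $H_e$ count the steps made while $e$ is low. At all times,
$$\widehat S_e\ge\underline S_e-\zeta_e-2s-sH_e.\tag{12}$$
The total number of steps of $e$ is at most
$$2+H_e+(\overline S_e-\underline S_e+2\beta_{n_0}+\zeta_e)/s.\tag{13}$$

Put $\ell=8sZ=48V_\star\varepsilon\rho^2L$, which tends to infinity. We claim that for fixed $\kappa_e\in[0,1]$ and any $x\ge\sum_e\kappa_e$,
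$$\mathbb P\Big\{\sum_e\kappa_eH_e>x\Big\}\le e^{-x\ell/4}.\tag{14}$$

To prove the claim, let $\psi_e=\exp(8sA_e-\ell)$ while $e$ is low, and $\psi_e=\exp(-\ell)$ before then. The two definitions agree when $e$ becomes low, since $A_e=0$ at that time. At a play of a low rule with price $p\le1$, Hoeffding's lemma gives the conditional bound
$$\mathbb E\exp\{8sp(\widehat S_e-y)\}\le\exp(-8s^2p+8s^2p^2)\le1 .$$
So updating the account does not increase the conditional mean of $\psi_e$.

Let $\lambda_e=\kappa_e\ell/2$ and $c_e=2\{\exp(\lambda_e)-1\}$, and consider the process
$$\prod_e\exp(\lambda_eH_e)(1+c_e\psi_e),$$
with the running values of $H_e$. At a step of a low rule, $\psi_e\ge1$ is reset to $\exp(-\ell)$ and $H_e$ grows by one. The product does not increase, because
$$\exp(\lambda_e)\{1+c_e\exp(-\ell)\}\le1+c_e .$$
At most one factor changes in each round, so the product is a supermartingale. By convexity, $c_e\le2\kappa_e\exp(\ell/2)$, so its initial value is at most $\exp(\sum_e\kappa_e)$. Markov's inequality now gives (14), since $\ell\ge4$.

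We apply (14) twice. First take $\kappa_e=1$ and $x=N$. As $N\to\infty$, outside a negligible event,
$$\sum_eH_e\le N.\tag{15}$$
Next let $T_e$ count the mixed rounds in which $e$ is designated. Take $\kappa_e=MT_e/(6T)$, which is at most $1$ by (6), and $x=M/6$. If $M\ge1/(V_\star\varepsilon\rho^2)$, then $x\ell/4\ge2L$. Hence, outside a negligible event,
$$\sum_{t\ \text{mixed}}H_{e_t}\le T.\tag{16}$$

*The first inequality.* Consider the first $n_0$ plays of all rules. We have $\sum_{n\le n_0}\beta_n\le8\sqrt{Ln_0}$. By (9)–(11) and Azuma's inequality, outside a negligible event these plays contribute at most
$$N(1+16\sqrt{Ln_0})+n_0(Ns+K)+C\sqrt{TL}\le K\rho T\Delta .$$

For the later plays of a rule, the sum of $b_t-p_ty_t$ is at most $Z+1$ times one plus its number of steps. Also $\beta_{n_0}\le K\Delta/\rho$ and $Z\to\infty$. By (9), (10), (13) and (15), the later plays contribute at most
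$$KZ/(\rho\Delta)=K\rho T\Delta .$$
Choose $\rho$ so that the total is at most $\varepsilon T\Delta$, and then choose $M$ as required for (16).

*The second inequality.* By (5) and (12),
$$b_t\ge p_{e_t}(x_t)\widehat S_{e_t}\ge r_t^*-6s-\zeta_{e_t}-sH_{e_t}.$$
Summing over mixed rounds, and using (10) and (16), gives the bound $8Ts=8\varepsilon T\Delta$. ∎

### A.3 Proof of Proposition 4.4

Put $\eta=T^{-1/2}$. Within a cell, define
$$\Phi(\Sigma)=\min_{\nu>\eta\max_e\Sigma_e}\Big\{\nu+\sum_e(\nu-\eta\Sigma_e)^{-1}\Big\}.$$
The minimizer is the $\nu$ of (4). With $N$ experts, $\Phi(0)\le2\sqrt{N+1}$ and $\Phi(\Sigma)\ge\eta\max_e\Sigma_e$.

By Theorem 4.3(c), $\eta\sqrt{\omega_e}|g_e|\le K/\sqrt{T\Delta}\le1/2$. Evaluating the next potential at the current $\nu$ gives
$$\Phi(\Sigma+g)\le\nu+\sum_e\frac{\sqrt{\omega_e}}{1-\eta\sqrt{\omega_e}\,g_e}\le\Phi(\Sigma)+\eta\langle\omega,g\rangle+2\eta^2\sum_e\omega_e^{3/2}g_e^2 .$$
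The last sum is at most $K\Delta^{-1/2}$, again by part (c). Let $g_t^\circ$ be the comparator's score. Summing over rounds and cells, we find that on every path
$$\sum_t(g_t^\circ-\langle\omega_t,g_t\rangle)\le K\sqrt{T/\Delta}.$$

By Theorem 4.3(a), $\exp\{\gamma\sum_t(\Pi_t^\circ-g_t^\circ)\}$ has mean at most one. So, with probability at least $1-\delta/2$,
$$\sum_t(\Pi_t^\circ-g_t^\circ)\le(L+\log2)/\gamma .$$
By parts (b) and (c) and Azuma's inequality, with probability at least $1-e^{-2L}$,
$$\sum_t(\langle\omega_t,g_t\rangle-\Pi_t)\le(\tfrac23+C\varepsilon)T\Delta+C\sqrt{TL}.$$
Add the three bounds and apply (2). ∎

### A.4 Proof of Lemma 4.6

The function $\mathrm{kl}_q(p)$ vanishes unless $p\le q<p+pD/R$. On this range,
$$G_q(p)-G_0(p)=\frac{D-R(q-p)/p}{q}.$$
For $q\in I$, both Bernoulli means stay away from $0$ and $1$. A second-order expansion of either divergence gives
$$\mathrm{kl}_q(p)=\frac{\{D-R(q-p)/p\}^2}{2R(p-R)}+O(D^3).$$
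The integral of this expression over $q\in[p,p+pD/R]$ is
$$\frac{D^3}{6\varphi(R,p)}+O(D^4).$$
On the same range, $\phi_I(q)\le\{\varphi(R,p)+O(D)\}/V_I$. This proves the bound for a single $p$.

Moving $p$ by at most $D^2$ changes $\mathrm{kl}_q(p)$ by $O(D^3)$, except for a set of $q$ of length $O(D^2)$. The supremum over $A$ therefore adds only $O(D^4)$. ∎

### A.5 Proof of Proposition 4.9

Show the height $D$ of Section 4.5 as a superscript, and let $D=3U'/T$. The base instance is $G_1^D$. The alternatives are $\max\{G_1^D,G_q^{2D}\}$ for $q\in I=[0.6,0.8]$. If $c$ is small, then $B_q^{2D}$ and $B_1^D$ are disjoint.

Let $\mathcal A$ be the event that at most $n=\lfloor U/D\rfloor$ prices fall outside $B_1^D$. Under the base instance each such price loses at least $D$, so $\mathcal A$ has probability at least $1/2$.

Stop the history when an $(n+1)$-th price outside $B_1^D$ is posted, before its outcome is seen. The stopped history determines $\mathcal A$. By Lemma 4.6, for some $q$ the divergence between the stopped laws is at most $CnD^3\le CUD^2$.

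Under that alternative, each price in $B_1^D$ loses at least $D$. On $\mathcal A$ we then have
$$\mathrm{Reg}\ge(T-n)D\ge3U'-U>U',$$
so $\mathcal A$ has probability at most $\delta$. The data processing inequality gives $L/2\le CUD^2+\log2$. Since $L\ge4\log2$, the result follows. ∎

### A.6 Proof of Theorem 5.1

*Part (a).* For the upper bound, apply Proposition 4.4 with one cell, no outside option, and the constant prices $s\mathbb Z\cap[0,1]$ as experts. The best fixed price is determined in advance, and rounding it down loses at most $Ts$.

For the lower bound, draw the valuations independently from the law $G_q$ in (8). By Azuma's inequality, $\sum_t(q\mathbf 1\{v_t\ge q\}-p_ty_t)\ge\mathrm{Reg}-C\sqrt{TL}$, except with probability $e^{-2L}$. So for each $\lambda_0<1$, this sum exceeds $\lambda_0T\Delta$ with probability greater than $\delta$. The same then holds for some fixed sequence.

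*Part (b), upper bound.* Define $\Delta$ and $\gamma$ with $L=\log N$. Run Box 2 without an outside option, using the weights $\omega_{t,i}\propto\exp(\gamma\sum_{t'<t}X_{t',i})$.

For $|x|\le\varepsilon/2$ we have $e^x\le1+x+\frac{1+\varepsilon}2x^2$. Hence
$$\log\sum_i\omega_{t,i}e^{\gamma X_{t,i}}\le\gamma\langle\omega_t,g_t\rangle .$$
Telescoping gives, for every $i$,
$$\sum_tX_{t,i}\le L/\gamma+\sum_t\langle\omega_t,g_t\rangle .$$
Taking expectations and using Theorem 4.3(a) and (b) bounds the expected regret by $(1+C\varepsilon)T\Delta$.

*Part (b), lower bound.* Again let $L=\log N$ and $R=R_\star$. Fix $\lambda<1$ and let $D=\lambda\Delta$. Choose $I$, $\kappa_1$ and $\kappa_2$ with
$$\lambda^3V_\star/V_I<\kappa_1<\kappa_2<1 .$$
Put $m=\lceil D^{-2}\rceil$ and $\Gamma_{i,t}=\sum_{t'\le t}\mathrm{kl}_{q_{i,t'}}(p_{t'})$.

We first show that there is an array $(q_{i,t})$ such that, for every price sequence, fewer than $m$ experts have $\Gamma_{i,T}>\kappa_1L$. Draw the entries independently from $\phi_I$. Split $[0,1]$ into $m$ equal intervals. Fix a sequence $A_1,\dots,A_T$ of these intervals and a set of $m$ experts.

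The corresponding $mT$ variables $\sup_{p\in A_t}\mathrm{kl}_{q_{i,t}}(p)$ are independent, nonnegative and $O(D^2)$. By Lemma 4.6, their sum has mean at most $(\lambda^3V_\star/V_I+o(1))mL$. By Chernoff's inequality, the sum exceeds $\kappa_1mL$ with probability at most
$$\exp(-c\,mL/D^2)\le\exp(-c'T/D)$$
for some constants $c,c'>0$. The number of choices is at most $m^TN^m=\exp\{O(T\log(1/D))\}$. A union bound shows that the required array exists. Fix it.

Under $\mathbb P_i$, let the valuations be independent, with $v_t$ having demand curve $G_{q_{i,t}}$. Under $\mathbb P_0$, use $G_0$ in every round. Let $\mathcal A_i=\{\Gamma_{i,T}>\kappa_1L\}$. For any policy, $\sum_i\mathbb P_0(\mathcal A_i)\le m$. So some $i$ has $\mathbb P_0(\mathcal A_i)\le m/N$.

Stop at the first $t$ with $\Gamma_{i,t}>\kappa_1L$, or at $T$ if there is none. The stopped history determines $\mathcal A_i$. Under $\mathbb P_i$, the increment of $\log(d\mathbb P_i/d\mathbb P_0)$ in round $t$ has conditional mean at most $\mathrm{kl}_{q_{i,t}}(p_t)$, and conditional variance $O(\mathrm{kl}_{q_{i,t}}(p_t))$. The stopped log likelihood ratio is therefore at most $\kappa_1L+1$ plus a martingale with variance $O(L)$. By Chebyshev's inequality, it exceeds $\kappa_2L$ with probability $o(1)$. Hence
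$$\mathbb P_i(\mathcal A_i)\le N^{\kappa_2}m/N+o(1)\to0,$$
because $m=O(T^{2/3})=N^{o(1)}$.

Under $\mathbb P_i$, expert $i$ earns $T(R+D)$ in expectation. The seller's conditional expected revenue in round $t$ is at most $R+D$. By Pinsker's inequality it is also at most $R+\mathrm{kl}_{q_{i,t}}(p_t)^{1/2}$. Outside $\mathcal A_i$, these revenues sum to at most $TR+\sqrt{TL}$, by the Cauchy–Schwarz inequality. The expected regret is therefore at least
$$TD\{1-\mathbb P_i(\mathcal A_i)\}-\sqrt{TL}=(\lambda-o(1))T\Delta .$$
Some fixed valuation sequence gives at least this much. Letting $\lambda\uparrow1$ completes the proof. ∎
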